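# A short proof of the convergence rate of online AEMS2 planning

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We revisit the analysis of Anytime Error Minimization Search 2 (AEMS2), an online planner for partially observable Markov decision processes (POMDPs). Páll, Tamás, and Buşoniu bounded its error after $n$ node expansions in terms of a near-optimality exponent. Their proof combines an a posteriori error bound with a separate lemma about the expanded nodes. We prove their theorem directly, under the same hypotheses and without passing through either result. The exponent counts nodes that satisfy two conditions, and we show that both come from a single inequality, valid at every iteration. An example shows that the resulting count can be exact up to one expansion, and that consistency of the lower bound cannot be dropped.**

## I. Introduction

In a partially observable Markov decision process (POMDP), an agent collects rewards while seeing the state only through noisy observations. An online planner chooses each action by growing a tree of possible futures from the current belief [2]. The basic question about such a planner is how quickly its decision improves as the tree grows.

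We study this question for Anytime Error Minimization Search 2 (AEMS2) [3]. This algorithm reaches any prescribed accuracy in finite time [4], and Páll, Tamás, and Buşoniu [1] gave a rate. Their main result [1, Theorem 4] bounds the error after $n$ expansions by $\tilde O(n^{-1/\beta})$, where $\beta$ is the near-optimality exponent of the problem. When $\beta=0$, the bound is a stretched exponential.

Our contribution is a simpler proof of this theorem. The exponent counts nodes that (i) have a large impact and (ii) lie on a near-optimal policy. In [1], the threshold in (i) is the smallest impact of any expanded node. Condition (i) then holds by construction, and a second argument must relate the threshold to the error. We put the error itself in the role of the threshold. Both conditions then say that the optimal value minus the impact is at most the value of some policy, and one chain of inequalities proves them together.

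The closest work is [1], whose proof is the only earlier one we know for informed bounds. It builds on the analysis of optimistic planning by Buşoniu and Munos [5], preceded in the deterministic case by Hren and Munos [6]. The definitions below come from [1], [5], as does the idea of enclosing the optimal value between the bounds of the optimistic policy. That backups can only improve a consistent bound is standard in dynamic programming; see [7] for a use in optimistic planning. Counting the queries made before a given accuracy is reached is also familiar from Lipschitz optimization, e.g. [8]. What we add is the shorter route from these ingredients to the theorem.

Section II sets up the problem and the algorithm. Section III contains the proof, a comparison with [1], and the example. Section IV gives our conclusions.

## II. Background

### A. Partially observable Markov decision processes

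Take a POMDP with finitely many states, actions $u$, and observations $z$, with rewards in $[0,1]$ and discount factor $\gamma\in[0,1)$. A belief $x$ is a distribution over the states. Action $u$ at belief $x$ earns expected reward $\rho(x,u)$. It produces observation $z$ with probability $\mathrm P(z\,|\,x,u)$, after which the belief becomes $\tau(x,u,z)$ by Bayes' rule.

Let $V^*(x)$ be the best expected discounted return from $x$. The only external result we use is the classical one that a deterministic policy $\pi^*$ attains $V^*$ from every belief, and that Bellman's equation holds [2, Section 2]:

$$V^*(x)=\max_u\Big[\rho(x,u)+\gamma\sum_z \mathrm P(z\,|\,x,u)\,V^*(\tau(x,u,z))\Big]. \tag{1}$$

The planner is given the current belief $x_0$ and two functions satisfying $\underline V\le V^*\le\bar V$. We write $v^*=V^*(x_0)$.

### B. Algorithm: Anytime Error Minimization Search 2

The action-observation histories from $x_0$ form an infinite tree $\mathcal T_\infty$ with root $y_0$. A node $y$ has belief $x(y)$ and depth $d(y)$. Its children under action $u$ form the set $\mathcal C(y,u)$, and each child $y'$ carries the probability $p(y')$ of its observation. Children of probability zero may be omitted or labeled arbitrarily. Along the path to $y$, let $P(y)$ be the product of the probabilities and $r(y)$ the discounted sum of the rewards $\rho$.

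The planner maintains a finite subtree $\mathcal T$, and *expands* a leaf by adding all its children. Values $F$ given at the leaves are propagated to the inner nodes by the *backup*

$$F(y)=\max_u\Big[\rho(x(y),u)+\gamma\sum_{y'\in\mathcal C(y,u)}p(y')F(y')\Big]. \tag{2}$$

Leaf values $\underline V$ and $\bar V$ give the *lower* and *upper values* of the nodes. At the root, we denote these by $L(\mathcal T)$ and $B(\mathcal T)$.

A *tree policy* $h$ is a subtree of $\mathcal T_\infty$ rooted at $y_0$ in which each inner node has all the children of one action and no others. Its set of leaves is $\mathcal L(h)$. We write $h\in\mathcal T$ if $h$ is a subtree of $\mathcal T$ whose leaves are leaves of $\mathcal T$. An *infinite policy* $h_\infty$ is one without leaves, and $v(h_\infty)$ is its expected discounted return.

For a finite policy $h$, define $L(h)$, $W(h)$, and $B(h)$ as

$$\sum_{y\in\mathcal L(h)}P(y)\big[r(y)+\gamma^{d(y)}V(x(y))\big] \tag{3}$$

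with $V=\underline V$, $V^*$, and $\bar V$, respectively. Thus $L(h)\le W(h)\le B(h)$. Moreover, $W(h)$ is the return of the *optimal continuation* of $h$, the infinite policy that follows $h$ and then $\pi^*$. The *contribution* of a node and the *diameter* of a policy are

$$c(y)=P(y)\gamma^{d(y)}\big[\bar V(x(y))-\underline V(x(y))\big],\qquad \delta(h)=\sum_{y\in\mathcal L(h)}c(y)=B(h)-L(h).$$

**Algorithm 1** AEMS2 with budget $n$, ties broken arbitrarily

1. Start from $\mathcal T=\{y_0\}$.
2. Repeat $n$ times:
   - Form the *optimistic policy* $h^\dagger\in\mathcal T$ by following, from the root, actions that attain the maximum in (2) for the upper values.
   - Expand a leaf of $h^\dagger$ with the largest contribution.
3. In the final tree $\mathcal T_n$, return a policy $\widehat h_n\in\mathcal T_n$ that maximizes $L$, and apply its first action.

The *error* is $e_n=v^*-W(\widehat h_n)\ge0$. It also bounds the loss caused by the applied action.

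As in the description of the algorithm in [1], we record that

$$L(\mathcal T)=\max_{h\in\mathcal T}L(h),\qquad B(h^\dagger)=B(\mathcal T)\ge v^*. \tag{4}$$

These relations follow by induction from the leaves, because (2) is nondecreasing in the values of the children. Indeed, (3) is the root value obtained by using the actions of $h$ in place of the maxima in (2). This substitution raises no value, and changes none if the actions are maximizing, which gives both equalities. By (1), leaf values $V^*$ give the root value $v^*$, so $\bar V\ge V^*$ gives the inequality.

## III. Performance Analysis of AEMS2

We keep the assumption and the complexity measure of [1].

*Assumption 1:* The function $\underline V$ is *consistent*: at every belief $x$ occurring in $\mathcal T_\infty$,

$$\max_u\Big[\rho(x,u)+\gamma\sum_z\mathrm P(z\,|\,x,u)\,\underline V(\tau(x,u,z))\Big]\ge\underline V(x).$$

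The *impact* $\alpha(y)$ of a node is the supremum of $\delta(h)$ over the finite policies $h$ in which $y$ is a leaf of largest contribution. For $\varepsilon>0$, let

$$Y_\varepsilon=\big\{y\in\mathcal T_\infty \;\big|\; \text{(i) } \alpha(y)\ge\varepsilon,\ \ \text{(ii) } v^*-v(h_\infty)\le\alpha(y)\text{ for some }h_\infty\ni y\big\}.$$

The *near-optimality exponent* is the least $\beta\ge0$ for which there are constants $a>0$ and $b\ge0$ such that

$$|Y_\varepsilon|\le a\,[\log(1/\varepsilon)]^b\,\varepsilon^{-\beta}. \tag{5}$$

We need (5) only for sufficiently small $\varepsilon$, and we do not use the minimality of $\beta$.

The rates below are those of [1, Theorem 4], with explicit constants. In the second rate, the minus sign is placed outside the power, as intended there.

*Theorem 2:* Under Assumption 1, $e_n<\varepsilon$ whenever $n>|Y_\varepsilon|$. Consequently, for all large $n$,

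$$e_n\le\begin{cases}\big[\,2a\,(\beta^{-1}\log n)^b/n\,\big]^{1/\beta}=\tilde O(n^{-1/\beta}), & \text{if }\beta>0,\\[3pt] \exp\big[-(n/a)^{1/b}\big], & \text{if }\beta=0,\ b>0,\\[3pt] 0, & \text{if }\beta=b=0.\end{cases} \tag{6}$$

*Proof:* Take any iteration, with tree $\mathcal T$, optimistic policy $h$, and expanded leaf $y$. Each expansion replaces $\underline V$ at one node by its backup. By Assumption 1 and the monotonicity of (2), this cannot decrease the lower value of the root. Hence (4) gives $L(h)\le L(\mathcal T)\le L(\mathcal T_n)=L(\widehat h_n)$. Since also $v^*\le B(h)$, $\delta(h)\le\alpha(y)$, and $L\le W$, we obtain

$$v^*-\alpha(y)\;\le\;B(h)-\delta(h)\;=\;L(h)\;\le\;\min\big\{W(\widehat h_n),\,W(h)\big\}. \tag{7}$$

Suppose that $e_n\ge\varepsilon$. The first term of the minimum gives (i). The second gives (ii), with $h_\infty$ the optimal continuation of $h$. So the $n$ distinct expanded nodes all lie in $Y_\varepsilon$, and $n\le|Y_\varepsilon|$. This proves the first claim.

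For (6), let $n$ be large and substitute in (5). If $\beta>0$, take $\varepsilon$ equal to the bound in (6). Then $\log(1/\varepsilon)\sim\beta^{-1}\log n$, so the right side of (5) is asymptotic to $n/2$ and hence less than $n$. If $\beta=0$, that side is less than $n$ for every small $\varepsilon$ exceeding the bound in (6). In both cases the first claim gives (6). ■

To see what has been saved, recall that the proof in [1] introduces the smallest diameter $\delta^*$ of an optimistic policy and the smallest impact $\alpha^*$ of an expanded node. It then has three stages:

1. It proves $e_n\le\delta^*$ [1, Theorem 2]. This involves comparing the sets of policies of consecutive trees and constructing a replacement for each policy that an expansion removes.
2. It places each expanded node $y$ in its own set $Y_{\alpha(y)}$, and shows that these sets are nested inside $Y_{\alpha^*}$ [1, Lemma 3].
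3. It bounds $\alpha^*$ using (5), and transfers the bound to the error through $\delta^*\le\alpha^*$.

In our proof, the two minima, their comparison, and the nesting of the sets do not appear, because (7) ties each expanded node directly to the error. The replacement of policies is avoided by following one number, the lower value of the root. The a posteriori bound is no longer a step of the proof, but it can still be recovered by reading (7) with $\delta(h)$ in place of $\alpha(y)$.

The proof uses nothing about the other iterations except that they expand leaves. Theorem 2 therefore also holds when the search starts from a reused subtree. It holds as well when expansions chosen by other rules are interleaved, with $n$ counting only those chosen by AEMS2.

We close with an example, not needed for Theorem 2, that shows how little can be removed from its statement.

*Proposition 3:* There is a problem satisfying Assumption 1 in which $|Y_{e_n}|=n+1$ for all $n\ge1$. Without Assumption 1, (6) can fail, even up to a constant factor.

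*Proof:* Take $\gamma=1/2$, a single observation, actions 'go' and 'stop', and states $s_1,s_2,s_\bot$, starting from $s_1$. Action 'go' moves $s_1$ to $s_2$ with probability $1/2$, and otherwise leaves the state unchanged. Action 'stop' always leads to $s_\bot$. The reward is $1$ for 'go' in $s_1$ or $s_2$, and $3/4$ in all other cases.

Let $y_d$ be the node reached by $d$ actions 'go'. Its belief $x_d$ gives mass $2^{-d}$ to $s_1$, so these beliefs are distinct. We have $V^*(x_d)=2$, while the value after stopping is $3/2$. Take $\bar V=V^*$, and take $\underline V=V^*$ except that $\underline V(x_d)=2-g_d$, where $0<g_d\le3/2$.

Policies are paths, so $\alpha(y_d)=2^{-d}g_d$ and all other impacts vanish. Each $y_d$ lies on the optimal policy, hence

$$|Y_\varepsilon|=\big|\{d\ge0 : 2^{-d}g_d\ge\varepsilon\}\big|.$$

The upper values are exact, so AEMS2 expands $y_0,\dots,y_{n-1}$. In the final tree, the path to $y_n$ has $L=2-2^{-n}g_n$. The path that stops at $y_d$, for $d<n$, has $L=W=2-2^{-d-1}$. Thus, whenever $g_n=3/2$, the returned policy stops at $y_{n-1}$ and $e_n=2^{-n}$.

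For the first claim, set $g_d=3/2$ for all $d$. Assumption 1 holds because $\underline V(x_d)=1/2$ has a backup of at least $1$, and $\underline V$ is exact after stopping. Here $Y_{e_n}=\{y_0,\dots,y_n\}$.

For the second claim, set $g_d=3/2$ when $d$ is a perfect square and $g_d=2^{-d^2}$ otherwise. Each kind of depth contributes $O(\sqrt{\log(1/\varepsilon)})$ nodes to $Y_\varepsilon$, so (5) holds with $\beta=0$ and $b=1/2$. However, $e_n=2^{-n}$ for every square $n$, which is not $O(\exp[-(n/a)^2])$. ■

## IV. Conclusions and Future Work

The convergence rate of AEMS2 follows from the single chain (7): as long as the error is at least $\varepsilon$, every expansion uses up a node of $Y_\varepsilon$. The sufficient budget $|Y_\varepsilon|+1$ cannot in general be reduced by more than one expansion, and the consistency assumption cannot be omitted.

The proof takes the size of $Y_\varepsilon$ as given. It does not address how this size depends on the quality of $\underline V$ and $\bar V$, a question raised in [1] that remains a natural next step.
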